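# Learning Junta Distributions by Held-Out Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aliakbarpour, Blais, and Rubinfeld (2016) proved that a distribution on $\{0,1\}^n$ whose mass function depends on only $k$ unknown coordinates can be learned from $O(2^{2k}k\log n/\epsilon^4)$ samples in time $\tilde O(\min(n^k,2^n)\,2^{2k}k/\epsilon^4)$. Their proof is Fourier-analytic, as are the improvements by Bao and Escudero Gutiérrez and by Beretta.

We give a proof that consists of two short calculations. The learner builds an add-one histogram on each set of $k$ coordinates and keeps the one under which fresh samples are most likely. Its correctness follows from the binomial theorem and the inequalities of Markov and Hölder. The same two calculations give the optimal sample complexity $O\big((2^k+\log\binom nk)/\epsilon^2\big)$ and extend to any underlying distribution over any finite alphabet.

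**Keywords:** Learning distributions, Juntas, Maximum likelihood, Laplace estimator

## 1. Introduction

High-dimensional data often differ from a known baseline only through a few features, and a learner is not told which ones. Aliakbarpour, Blais, and Rubinfeld (2016) introduced junta distributions to model this situation. We identify a distribution with its mass function and write $x^{(J)}$ for the restriction of $x$ to the coordinates in $J\subseteq[n]$.

**Definition 1 (Junta distributions)** *Let $\mathcal X$ be finite and let $\mathcal U$ be a distribution on $\mathcal X^n$. We call a distribution $\mathcal P$ a* $k$-junta with respect to $\mathcal U$ *if $\mathcal P(x)=g(x^{(J)})\,\mathcal U(x)$ for some function $g$ and some set $J$ of at most $k$ coordinates.*

This is equivalent to the original definition, in which $\mathcal P$ and $\mathcal U$ agree after conditioning on any value of $x^{(J)}$ that $\mathcal P$ can produce. The function $g$ is the ratio of their marginals on $J$. By enlarging $J$ we may assume $|J|=k$.

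### 1.1. Learning junta distributions

An *$\epsilon$-learner* receives independent samples from an unknown $k$-junta $\mathcal P$. With probability at least $2/3$, it must return a distribution $\mathcal H$ with $\mathrm{d_{TV}}(\mathcal P,\mathcal H)=\frac12\sum_x|\mathcal P(x)-\mathcal H(x)|\le\epsilon$. It is *proper* if $\mathcal H$ is always a $k$-junta. The task is trivial for $\epsilon\ge1$, so throughout we take $0<\epsilon<1$ and $1\le k\le n$. As usual, $\tilde O(t)$ means $O(t\,\mathrm{polylog}\,t)$, and logarithms in asymptotic bounds are at least 1.

Our aim is a simple proof of the main theorem of Aliakbarpour et al.

**Theorem 2 (Aliakbarpour et al. (2016), Theorem 2)** *When $\mathcal U$ is uniform on $\{0,1\}^n$, the $k$-juntas can be $\epsilon$-learned from $O(2^{2k}k\log n/\epsilon^4)$ samples in time $\tilde O(\min(n^k,2^n)\cdot2^{2k}k/\epsilon^4)$.*

The original proof scores each set of coordinates by its estimated Fourier mass, shows that a nearly maximal score identifies a good set, and then learns the marginal on that set.

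The simplest earlier proof we know is due to Bao and Escudero Gutiérrez (2024, Theorem 1 and Remark 9), and uses $O(2^kk\log n/\epsilon^2)$ samples. They estimate all low-degree Fourier coefficients by Hoeffding's inequality and threshold the estimates to remove those outside the junta. Parseval's identity and a comparison of norms then bound the $L_1$ error. The resulting function need not be a distribution, so a further argument clips and renormalizes it. Beretta (2025) reduces the sample complexity to $O(k(2^k+\log n)/\epsilon^2)$ with an algorithm that uses Fourier estimates and linear programming.

We obtain Theorem 2 from the following stronger statement.

**Theorem 3** *When $\mathcal U$ is uniform on $\{0,1\}^n$, the $k$-juntas can be properly $\epsilon$-learned, with success probability at least $4/5$, from $O\big((2^k+\log\binom nk)/\epsilon^2\big)$ samples in time $\tilde O\big(\binom nk2^k/\epsilon^2\big)$.*

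Theorem 2 follows because $\binom nk\le\min(n^k,2^n)$. The sample bound is tight: for $k<n$ and $\epsilon\le1/120$, every learner with success probability $4/5$ needs $\Omega\big((2^k+\log\binom nk)/\epsilon^2\big)$ samples (Chen et al. (2021), Theorem 3 of the arXiv version).

The proof compares complete hypotheses, one for each set of $k$ coordinates. The histogram on the true set is close to $\mathcal P$ in $\chi^2$-divergence, and a distribution far from $\mathcal P$ rarely beats such a hypothesis in likelihood. We therefore never analyze what $\mathcal P$ looks like on a wrong set, or which coordinates are relevant. There is no Fourier expansion, no threshold, and no family of estimates that must be accurate simultaneously. Every candidate is already a junta distribution, so the output needs no repair.

The ingredients are known, and we prove them in full. The $\chi^2$ bound for Laplace's add-one estimator (Lemma 5) appears in Kamath et al. (2015). Acharya et al. (2015) use that estimator in property testing, where they first learn in $\chi^2$ and then separate $\chi^2$-closeness from farness in total variation. Wong and Shen (1995) analyze maximum likelihood over families that contain a $\chi^2$-approximation of the target. Lemma 6 is an elementary finite form of that principle. It combines the moment method of Chernoff (1952) with the min–max factorization from the usual proof of Le Cam's inequality (Tsybakov (2009), Lemma 2.3).

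One could instead pass the histograms to a general hypothesis selection procedure (see Devroye and Lugosi (2001), and Aamand et al. (2025) for fast versions). That also gives the optimal sample bound, but it moves the work into the analysis of the procedure. Our contribution is the direct argument.

### 1.2. Other underlying distributions

Aliakbarpour et al. (2016, Section 1.3) ask for extensions to other distributions $\mathcal U$ and to larger alphabets. Our proof uses no special structure of the hypercube, so it gives such an extension for learning. The distribution $\mathcal U$ need not be a product.

**Theorem 4** *Let $|\mathcal X|\ge2$ and let $\mathcal U$ be any distribution on $\mathcal X^n$ whose marginals on $k$ coordinates are given. The $k$-juntas with respect to $\mathcal U$ can be properly $\epsilon$-learned with $2s$ samples and $O\big(\binom nk ks\big)$ arithmetic operations, where $s=O\big((|\mathcal X|^k+\log\binom nk)/\epsilon^2\big)$.*

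### 1.3. Future directions

Our analysis needs one candidate that is close to the target in $\chi^2$-divergence. This can fail when the target is only close to a junta in total variation, and an equally short argument for that case would be interesting. We also leave aside the testing results and lower bounds of Aliakbarpour et al.

### 1.4. Organization

Section 2 contains the whole proof of Theorem 3, and hence of Theorem 2. Section 3 proves Theorem 4.

## 2. Learning junta distributions

Let $\mathcal P$ be a junta on a set $J^*$ of size $k$. Thus $\mathcal P(x)=a_{x^{(J^*)}}/2^{n-k}$, where $a_y=\Pr_{x\sim\mathcal P}[x^{(J^*)}=y]$. For a distribution $\mathcal G$ with full support, put
$$\chi^2(\mathcal P,\mathcal G)=\sum_x\frac{(\mathcal P(x)-\mathcal G(x))^2}{\mathcal G(x)}=\sum_x\frac{\mathcal P(x)^2}{\mathcal G(x)}-1 .$$
Set $M=\binom nk$ and $s=\lceil12(2^k+\ln M)/\epsilon^2\rceil$.

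---

**Algorithm 1** Learning by held-out likelihood

1. Draw $2s$ samples $x_1,\dots,x_s,z_1,\dots,z_s$ from $\mathcal P$.
2. For each $J\subseteq[n]$ of size $k$, let $N_J(y)=|\{i:x_i^{(J)}=y\}|$ and define the $k$-junta distribution
$$\mathcal H_J(x)=\frac{N_J(x^{(J)})+1}{s+2^k}\cdot\frac1{2^{n-k}} .$$
3. Return an $\mathcal H_J$ that maximizes $\prod_{i=1}^s\mathcal H_J(z_i)$, described by $J$ and the table $N_J$.

---

**Proof of Theorem 3** The analysis has two steps.

- **Step 1.** The candidate $\mathcal H_{J^*}$ is close to $\mathcal P$ in $\chi^2$-divergence.
- **Step 2.** A candidate that is far from $\mathcal P$ in total variation rarely beats one that is close in $\chi^2$-divergence.

**Lemma 5 (Step 1)** $\ \mathrm E\big[\chi^2(\mathcal P,\mathcal H_{J^*})\big]\le2^k/s$.

**Proof** The count $N_{J^*}(y)$ is binomial with parameters $s$ and $a_y$. Since $\frac{s+1}{j+1}\binom sj=\binom{s+1}{j+1}$, the binomial theorem gives
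$$\mathrm E\left[\frac{a_y}{N_{J^*}(y)+1}\right]=\frac1{s+1}\sum_{j=0}^s\binom{s+1}{j+1}a_y^{j+1}(1-a_y)^{s-j}\le\frac1s .$$
Grouping the points $x$ by the value $y=x^{(J^*)}$ and using $\sum_ya_y=1$, we get
$$1+\mathrm E\big[\chi^2(\mathcal P,\mathcal H_{J^*})\big]=(s+2^k)\sum_ya_y\,\mathrm E\left[\frac{a_y}{N_{J^*}(y)+1}\right]\le1+\frac{2^k}s .\qquad\blacksquare$$

**Lemma 6 (Step 2)** *Let $\mathcal P,\mathcal G,\mathcal H$ be fixed distributions on a finite set, where $\mathcal G$ has full support, and let $d=\mathrm{d_{TV}}(\mathcal P,\mathcal H)$. For independent $z_1,\dots,z_s\sim\mathcal P$,*
$$\Pr\Big[\prod_i\mathcal H(z_i)\ge\prod_i\mathcal G(z_i)\Big]\le\Big((1-d^2)\big(1+\chi^2(\mathcal P,\mathcal G)\big)\Big)^{s/3}.$$

**Proof** Apply Markov's inequality to $\prod_i(\mathcal H(z_i)/\mathcal G(z_i))^{1/3}$. By independence, the probability is at most the $s$-th power of
$$\sum_x\mathcal P(x)\left(\frac{\mathcal H(x)}{\mathcal G(x)}\right)^{1/3}=\sum_x\left(\min\{\mathcal P(x),\mathcal H(x)\}\cdot\max\{\mathcal P(x),\mathcal H(x)\}\cdot\frac{\mathcal P(x)^2}{\mathcal G(x)}\right)^{1/3}.$$
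Summed over $x$, the three factors on the right give $1-d$, $\,1+d$, and $1+\chi^2(\mathcal P,\mathcal G)$ respectively. Hölder's inequality, $\sum(uvw)^{1/3}\le(\sum u\sum v\sum w)^{1/3}$, finishes the proof. $\blacksquare$

By Lemma 5 and Markov's inequality, $\chi^2(\mathcal P,\mathcal H_{J^*})\le\epsilon^2/2$ except with probability $2^{k+1}/(s\epsilon^2)\le1/6$. Fix $x_1,\dots,x_s$ for which this holds. All the candidates are now fixed, and the $z_i$ are still independent samples from $\mathcal P$.

The algorithm can fail only if some $\mathcal H_J$ at distance more than $\epsilon$ from $\mathcal P$ has likelihood at least that of $\mathcal H_{J^*}$. By Lemma 6 with $\mathcal G=\mathcal H_{J^*}$ and a union bound, this has probability at most
$$M\big((1-\epsilon^2)(1+\epsilon^2/2)\big)^{s/3}\le Me^{-s\epsilon^2/6}\le e^{-4}.$$
The total failure probability is at most $1/6+e^{-4}<1/5$.

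It remains to bound the running time. The candidates share a denominator, so the algorithm only has to compare the integers $\prod_i\big(N_J(z_i^{(J)})+1\big)$. For each $J$, building the table and looking up the $s$ factors takes $O(ks)$ operations. Multiplying the factors exactly in a balanced tree takes $\tilde O(s)$ bit operations with fast integer multiplication. Reading the samples costs $O(ns)$, and $n\le kM$. The total is $\tilde O(Mks)=\tilde O(M2^k/\epsilon^2)$. $\blacksquare$

Schoolbook multiplication gives time $\tilde O(Ms^2)=\tilde O(M2^{2k}/\epsilon^4)$, which already suffices for Theorem 2.

## 3. Other underlying distributions

**Proof of Theorem 4** We work on the support of $\mathcal U$. Let $u_J$ be the marginal of $\mathcal U$ on $J$, and let $m_J\le|\mathcal X|^k$ be the size of its support. Run Algorithm 1 with $s=\lceil12(|\mathcal X|^k+\ln M)/\epsilon^2\rceil$ and the candidates
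$$\mathcal H_J(x)=\frac{N_J(x^{(J)})+1}{s+m_J}\cdot\frac{\mathcal U(x)}{u_J(x^{(J)})} .$$
The last factor replaces $1/2^{n-k}$. It sums to 1 over the points with a given value of $x^{(J)}$, so each $\mathcal H_J$ is a $k$-junta distribution with the same support as $\mathcal U$.

The target has the form $\mathcal P(x)=a_{x^{(J^*)}}\,\mathcal U(x)/u_{J^*}(x^{(J^*)})$, with $a_y$ defined as before. Hence
$$1+\chi^2(\mathcal P,\mathcal H_{J^*})=(s+m_{J^*})\sum_y\frac{a_y^2}{N_{J^*}(y)+1},$$
and the proof of Lemma 5 gives $\mathrm E[\chi^2(\mathcal P,\mathcal H_{J^*})]\le|\mathcal X|^k/s$. The rest of the correctness proof is unchanged.

The factor $\prod_i\mathcal U(z_i)$ is common to all the likelihoods and can be dropped. What remains of each likelihood is computed from the counts and the given marginals in $O(ks)$ arithmetic operations. $\blacksquare$

## References

Anders Aamand, Maryam Aliakbarpour, Justin Y. Chen, and Sandeep Silwal. How fast can you find a good hypothesis? arXiv:2509.03734, 2025.

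Jayadev Acharya, Constantinos Daskalakis, and Gautam Kamath. Optimal testing for properties of distributions. In *NIPS*, 2015. arXiv:1507.05952.

Maryam Aliakbarpour, Eric Blais, and Ronitt Rubinfeld. Learning and testing junta distributions. In *COLT*, PMLR 49:19–46, 2016.

Jinge Bao and Francisco Escudero Gutiérrez. Learning junta distributions, quantum junta states, and QAC$^0$ circuits. arXiv:2410.15822, 2024.

Lorenzo Beretta. New statistical and computational results for learning junta distributions. In *APPROX/RANDOM*, LIPIcs 353, 31:1–31:23, 2025. arXiv:2505.05819.

Xi Chen, Rajesh Jayaram, Amit Levi, and Erik Waingarten. Learning and testing junta distributions with subcube conditioning. In *COLT*, 2021. arXiv:2004.12496.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

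Luc Devroye and Gábor Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Sudeep Kamath, Alon Orlitsky, Dheeraj Pichapati, and Ananda Theertha Suresh. On learning distributions from their samples. In *COLT*, 2015.

Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Wing Hung Wong and Xiaotong Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23(2):339–362, 1995.
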